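\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{A Short Analysis of the Iterative Shadow Vertex Method\\
for Matrix Games with Growing Action Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A new action of the minimizer in a matrix game adds one constraint to the
maximizer's linear program. Li and Langbort update the solution by resuming
the shadow vertex method from the old search path. This paper gives a short
proof of their main result under their assumptions. For a non-degenerate
program, a search resumed from the last feasible vertex of the old path keeps
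the new constraint active. If all bases are equally likely to give shadow
vertices, the expected number of shadow vertices on the new constraint is an
explicit fraction $p<1$ of the expected total. The proof rests on two
elementary lemmas about unique maximizers and uses no tableau or induction.
Li and Langbort also state a strict inequality conditioned on the old optimum
being cut off. We show by example that this statement is false, and we prove
it under their additional assumption that all bases are equally likely to be
optimal.
\end{abstract}

\section{Introduction}

A defender who has solved a zero-sum game may later face an attack that was
not in the model. Her linear program (LP) then gains one constraint, and she
would like to reuse her earlier work. Li and Langbort \cite{LL} do so by
storing the path of the shadow vertex simplex method and resuming the search
from a vertex of that path that is still feasible.

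Their main result compares the resumed search with the regular one, and it
has two parts. Under non-degeneracy, a search resumed from the last feasible
vertex visits only shadow vertices at which the new constraint is active
\cite[Lemma~3]{LL}. Under a uniformity assumption, the number $\hat T$ of such
vertices and the number $T$ of all shadow vertices satisfy $E(\hat T)=pE(T)$
for an explicit $p<1$ \cite[Theorem~12]{LL}. Their proof characterizes shadow
vertices through the inhomogeneous Farkas theorem and an analysis of the edges
of the shadow. It then treats the first pivot by the ratio test and the later
pivots by an induction on angles. A separate argument gives the probability
that the old optimum is lost \cite[Theorem~9]{LL}.

We obtain all of these results by working with \emph{unique} maximizers. A
small change of the objective makes a shadow vertex a unique maximizer
(Lemma~\ref{lem:expose}). Deleting a slack constraint does not disturb a unique
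maximizer (Lemma~\ref{lem:slack}). Hence a vertex of the new path that is off
the new constraint was already on the old path. This one fact handles all
pivots at once, and it also identifies when the optimum changes.

The ingredients are classical. The parametric description of the method is due
to Gass and Saaty \cite{GS} and is standard in current work
\cite[Section~3.1]{BBHK}. The geometry of shadow vertices is due to Borgwardt
\cite{Bo}. For a single objective, Lemma~\ref{lem:slack} is the observation
behind Seidel's incremental algorithm \cite{Se}, and simplex methods that add
one constraint at a time were studied by Adler, Karp and Shamir \cite{AKS}. The
count of bases that produces $p$ is the one in \cite{LL}. Our simplification is
in the geometric part of the proof.

One further statement, \cite[Theorem~13]{LL}, cannot be proved as written. It
asserts that the comparison of $\hat T$ and $T$ stays strict when conditioned
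on the loss of the old optimum, provided the new payoff column is independent
of the old ones. We give a counterexample and determine exactly when the
inequality is strict. We then prove it with independence replaced by
\cite[Assumption~8]{LL}, which says that all bases are equally likely to be
optimal.

Section~2 sets up the two programs, and Section~3 describes the shadow vertex
method. Section~4 determines when the optimum changes. Section~5 proves the
main theorem and the corrected conditional comparison. Section~6 gives the
counterexample, and Section~7 concludes.

\section{Matrix Games with One New Action}

Player~1, the maximizer, has $n\ge2$ actions. Player~2 has $m\ge1$ actions, and
the payoff matrix is $G\in\mathbb R^{n\times m}$. A security strategy of
player~1 is a probability vector $\bar x$ that maximizes $\ell$ subject to
$G^T\bar x\ge\ell\mathbf 1$. We eliminate $\bar x_n$ and put
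$x=(\bar x_1,\dots,\bar x_{n-1},\ell)$ and $c=(0,\dots,0,1)$. The \emph{old LP}
maximizes $c^Tx$ subject to one \emph{payoff constraint}
\[
 (h_n-h_1,\ \dots,\ h_n-h_{n-1},\ 1)\,x\le h_n
\]
for each column $h$ of $G$, and to the $n$ \emph{probability constraints}
\[
 -\bar x_i\le0\quad(i<n),\qquad \bar x_1+\dots+\bar x_{n-1}\le1 .
\]
The coefficient vector of a constraint is called its \emph{normal}. Let $X$ be
the feasible set.

A new action of player~2 supplies a column $g$, and so one more payoff
constraint. This gives the \emph{new LP}, with feasible set
$\hat X\subseteq X$. Let $H$ be the hyperplane on which the new constraint is
active. A vertex of $X$ \emph{survives} if it lies in $\hat X$. Both feasible
sets have vertices and $\ell$ is bounded above on them, so both LPs have
optimal vertices.

\section{Shadow Vertex Method and Unique Maximizers}

Throughout this section $Y$ is either $X$ or $\hat X$. A vector $w$
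\emph{exposes} $y$ on $Y$ if $y$ is the only maximizer of $w^Tx$ over $Y$. A
combination of the normals active at a vertex, with all coefficients positive,
exposes that vertex. Indeed, such a combination attains its maximum only where
all those constraints are active.

\subsection{Initial vertex and projection plane}

The \emph{initial vertex} of $Y$ has $\bar x_1=\dots=\bar x_{n-1}=0$ and $\ell$
as large as possible. The regular method chooses an \emph{auxiliary vector} $u$
that is a positive combination of the normals active there. Let $\Gamma$ be the
orthogonal projection onto the plane $W=\operatorname{span}(u,c)$. A vertex $y$
of $Y$ is a \emph{shadow vertex} if $\Gamma(y)$ is a vertex of $\Gamma(Y)$.

The following is \cite[Assumption~2]{LL}. It applies to each LP together with
the auxiliary vector used for it, and almost surely when the data are random.

\begin{assumption}\label{as:nd}
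Any $n$ members of the list consisting of $u$, $c$ and the constraint normals
are linearly independent, unless they are the $n$ probability normals. No point
satisfies more than $n$ constraints with equality.
\end{assumption}

\begin{lemma}\label{lem:expose}
Suppose Assumption~\ref{as:nd} holds and a vertex $y$ maximizes a nonzero
$w\in W$ over $Y$. Then $w+\epsilon c$ exposes $y$ for all sufficiently small
$\epsilon$ of a suitable sign.
\end{lemma}

\begin{proof}
The normals $a_1,\dots,a_n$ active at $y$ form a basis of $\mathbb R^n$. Write
$w=\sum\rho_ia_i$ and $c=\sum\alpha_ia_i$. Relaxing the $i$th active constraint
while keeping the others active changes $w^Tx$ at rate $-\rho_i$, so
$\rho_i\ge0$. At most one $\rho_i$ is zero, since otherwise $u$, $c$ and $n-2$
normals would be dependent. No $\alpha_i$ is zero, since otherwise $c$ and
$n-1$ normals would be dependent. Hence all $\rho_i+\epsilon\alpha_i$ are
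positive for small $\epsilon$ of a suitable sign.
\end{proof}

Taking $w=c$ shows that the old and new optima, $x^*$ and $x^+$, are unique.
The lemma also gives the characterization in \cite[Theorem~3]{LL}.

\begin{corollary}\label{cor:shadow}
Under Assumption~\ref{as:nd}, the following are equivalent for a vertex $y$ of
$Y$: (i) $y$ is a shadow vertex; (ii) $\Gamma(y)$ is on the boundary of
$\Gamma(Y)$ in $W$; (iii) $y$ maximizes a nonzero $w\in W$; (iv) some $w\in W$
exposes $y$.
\end{corollary}

\begin{proof}
For $w\in W$ we have $w^Tx=w^T\Gamma(x)$. So (iv) makes $\Gamma(y)$ the only
maximizer of a linear function on $\Gamma(Y)$, which gives (i). Clearly (i)
implies (ii). A supporting line gives (iii) from (ii), and
Lemma~\ref{lem:expose} gives (iv) from (iii).
\end{proof}

\subsection{The search path}

Put $w(\mu)=u+\mu c$. A \emph{run} of the method starts at a vertex exposed by
some $w(\mu_0)$. It raises $\mu$ from $\mu_0$ to infinity and maintains a vertex
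that maximizes $w(\mu)$, pivoting whenever the current vertex ceases to do so.
It ends at the optimum. This is the rule implemented by
\cite[Algorithm~5]{LL}. The \emph{regular run} starts at the initial vertex
with $\mu_0=0$.

Every vertex after the first maximizes $w(\mu)$ for some $\mu>\mu_0$. By
Lemma~\ref{lem:expose}, it is also exposed by $w(\mu)$ for some $\mu>\mu_0$.
Conversely, a vertex exposed by such a $w(\mu)$ must be visited. Finally,
suppose $w(\mu)$ exposes $y$ and $w(\mu')$ exposes $y'\ne y$. Adding the two
strict inequalities gives $(\mu'-\mu)c^T(y'-y)>0$. Therefore
\begin{equation}\label{eq:path}
\begin{gathered}
\text{the run visits exactly the vertices exposed by some $w(\mu)$ with
$\mu\ge\mu_0$,}\\
\text{in strictly increasing order of $c^Tx$.}
\end{gathered}
\end{equation}

\section{When the Security Strategy Changes}

The old and new LPs are related by the following lemma.

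\begin{lemma}\label{lem:slack}
Let $y\in\hat X\setminus H$. A vector $w$ exposes $y$ on $\hat X$ if and only
if it exposes $y$ on $X$.
\end{lemma}

\begin{proof}
One direction follows from $\hat X\subseteq X$. For the other, suppose that
$z\in X\setminus\{y\}$ and $w^Tz\ge w^Ty$. The new constraint is slack at $y$,
so the points of the segment $[y,z]$ close to $y$ lie in $\hat X$. They are at
least as good as $y$, so $w$ does not expose $y$ on $\hat X$.
\end{proof}

Let $V$ be the event that $x^*$ does not survive. As in \cite{LL}, this is what
we mean by a change of the security strategy; note that $x^*$ records the value
as well as the strategy. Under Assumption~\ref{as:nd} no vertex of $X$ lies on
$H$. If $x^*$ survives, then $x^+=x^*\notin H$. If $x^+\notin H$, then
$x^+=x^*$ by Lemma~\ref{lem:slack} with $w=c$. Thus
\begin{equation}\label{eq:V}
 V\text{ occurs}\iff x^+\in H .
\end{equation}

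A \emph{basis} is a set of $n$ constraints of the new LP, other than the set of
probability constraints. It \emph{gives} a vertex of $\hat X$ if it is the
active set of that vertex. There are $N=\binom{m+n+1}{n}-1$ bases, and
$K=\binom{m+n}{n-1}$ of them contain the new constraint. Put
\[
 p=\frac KN=\frac{n}{m+1+n-(m+1)/\binom{m+n}{n}} .
\]
Some basis omits the new constraint, so $p<1$. Also
$p>n/(m+n+1)\ge1/(m+1)$.

Now let $G$ and $g$ be random. The next assumption and theorem are
\cite[Assumption~8 and Theorem~9]{LL}.

\begin{assumption}\label{as:opt}
All bases have the same probability of giving $x^+$.
\end{assumption}

\begin{theorem}\label{thm:prob}
Under Assumptions~\ref{as:nd} and~\ref{as:opt}, $P(V)=p$.
\end{theorem}

\begin{proof}
By \eqref{eq:V}, $V$ occurs exactly when the basis of $x^+$ is one of $K$ among
$N$ equally likely bases.
\end{proof}

\section{Analysis of the Iterative Shadow Vertex Method}

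Let $\Pi=(x_0,\dots,x_\tau)$, with $x_\tau=x^*$, be the regular run on the old
LP.

\begin{algorithm}[Iterative method, after \cite{LL}]\label{alg}\hfill
\begin{enumerate}
\item If $x^*$ survives, return it.
\item Otherwise, if some vertex of $\Pi$ survives, resume the method on
$\hat X$ from the last survivor $x_t$, keeping the same $u$.
\item If no vertex of $\Pi$ survives, solve the new LP by a regular run.
\end{enumerate}
\end{algorithm}

The choice of $x_t$ is that of \cite[Lemma~3]{LL}. The pseudocode in \cite{LL}
instead scans $\Pi$ only up to its first infeasible vertex. We allow any
survivor in the theorem below, so both versions are covered.

Let $T$ be the number of shadow vertices of $\hat X$, and let $\hat T$ be the
number of those on $H$. Both refer to the plane $W$ used for the new LP, which
may depend on $G$ and $g$. The following is \cite[Assumption~11]{LL}.

\begin{assumption}\label{as:sh}
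All bases have the same probability $\xi\in(0,1)$ of giving a shadow vertex of
$\hat X$.
\end{assumption}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose Assumption~\ref{as:nd} holds.
\begin{enumerate}
\item[(a)] Let the method be resumed on $\hat X$, with the same $u$, from a
survivor $x_t$ of $\Pi$. Every vertex it reaches afterwards is a shadow vertex
of $\hat X$, and either lies on $H$ or is a later survivor of $\Pi$. In
particular, if $x_t$ is the last survivor, then the new constraint is active
after every pivot, and there are at most $\hat T$ pivots.
\item[(b)] If $x_0$ also survives, the resumed run is a final segment of the
regular run on $\hat X$ with the same $u$. It is strictly shorter if $t\ge1$.
\item[(c)] If Assumption~\ref{as:sh} holds, then
\[
 E(\hat T)=\frac{n}{m+1+n-(m+1)/\binom{m+n}{n}}\,E(T)<E(T).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:path}, some $w(\mu_0)$ with $\mu_0\ge0$ exposes $x_t$ on $X$,
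and hence on $\hat X$. So a run on $\hat X$ can start there. Let $y$ be a later
vertex of that run. By \eqref{eq:path}, $c^Ty>c^Tx_t$ and some $w(\mu)$ with
$\mu\ge0$ exposes $y$ on $\hat X$. In particular $y$ is a shadow vertex. If
$y\notin H$, then $w(\mu)$ exposes $y$ on $X$ by Lemma~\ref{lem:slack}. By
\eqref{eq:path} again, $y$ is on $\Pi$ and comes after $x_t$. The bound on
pivots follows because no vertex is visited twice.

(b) Here $x_0$ is also the initial vertex of $\hat X$. By \eqref{eq:path}, the
regular run on $\hat X$ visits $x_t$, and from there on the two runs agree.

(c) By linearity of expectation, $E(T)=N\xi$ and $E(\hat T)=K\xi$.
\end{proof}

\begin{remark}
Like \cite[Lemma~3]{LL}, part (a) does not cover step~3 of
Algorithm~\ref{alg}. A suitable choice of $u$ extends the bound to that step.
Give the probability normals large weights, so that $u=(d,\eta)$ with $\eta>0$
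and all entries of $d$ negative. For small generic $\delta>0$, the vector
$u'=(d,\delta)$ satisfies Assumption~\ref{as:nd} and is an auxiliary vector for
both LPs. It gives the same plane $W$. It also gives the same old path $\Pi$,
because every vector between $u'$ and $u$ exposes $x_0$ on $X$. If no vertex of
$\Pi$ survives, then by \eqref{eq:path} and Lemma~\ref{lem:slack} the regular
run on $\hat X$ with $u'$ lies entirely on $H$. With these choices,
Algorithm~\ref{alg} always takes at most $\hat T$ pivots.
\end{remark}

We now condition on $V$. Let $S$ be the number of shadow vertices of $X$, for
the same plane $W$, that survive.

\begin{theorem}\label{thm:cond}
Suppose Assumption~\ref{as:nd} holds and $P(V)>0$.
\begin{enumerate}
\item[(a)] We have $T-\hat T=S$. Hence $E(\hat T\mid V)\le E(T\mid V)$, with
strict inequality if and only if $P(V\text{ and }S\ge1)>0$.
\item[(b)] Suppose Assumptions~\ref{as:opt} and~\ref{as:sh} also hold, and $W$
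is the plane of a regular run on the new LP. Then
\[
 E(T\mid V)-E(\hat T\mid V)\ \ge\ 1-\frac1{(m+1)p}\ >\ 0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Corollary~\ref{cor:shadow}(iv) and Lemma~\ref{lem:slack}, the shadow
vertices of $\hat X$ off $H$ are exactly the surviving shadow vertices of $X$.

(b) The initial vertex $\hat x_0$ of $\hat X$ is a shadow vertex, since $u$
exposes it. Consider the $m+1$ bases formed by the constraints
$-\bar x_i\le0$ for $i<n$ and one payoff constraint. Exactly one of them gives
a vertex, and that vertex is $\hat x_0$. By Assumption~\ref{as:sh}, each does
so with probability $1/(m+1)$. Thus $P(\hat x_0\in H)=1/(m+1)$. Whenever
$\hat x_0\notin H$ we have $T-\hat T\ge1$. By Theorem~\ref{thm:prob},
\[
 E\big((T-\hat T)\mathbf 1_V\big)\ge P(V)-P(\hat x_0\in H)
 =p-\frac1{m+1}>0 .
\]
Dividing by $P(V)=p$ completes the proof.
\end{proof}

\section{Numerical Examples}

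The conditional statement \cite[Theorem~13]{LL} asserts
$E(\hat T\mid V)<E(T\mid V)$ under Assumptions~\ref{as:nd} and~\ref{as:sh} when
$g$ is independent of $G$. The following game refutes it.

Take $n=m=2$ and write $s=\bar x_1$. Let $G$ have the columns $(12,0)^T$ and
$(8,4)^T$ in uniformly random order. They give the constraints
\[
 f:\ \ell\le12s,\qquad f':\ \ell\le4+4s .
\]
Let $L$ and $R$ denote the constraints $s\ge0$ and $s\le1$. The vertices of $X$
are $(0,0)$, $(\frac12,6)$ and $x^*=(1,8)$. Independently of $G$, choose $g$
uniformly from the three columns in the table.
\[
\begin{array}{c|c|l|l}
g^T&\text{new constraint}&\text{vertices of }\hat X&\text{their bases}\\ \hline
(-1,-2)&\ell\le-2+s&(0,-2),\ (1,-1)&Lg,\ gR\\[2pt]
(9,1)&\ell\le1+8s&(0,0),\ (\frac14,3),\ (\frac34,7),\ (1,8)
 &Lf,\ fg,\ gf',\ f'R\\[2pt]
(14,13)&\ell\le13+s&(0,0),\ (\frac12,6),\ (1,8)&Lf,\ ff',\ f'R
\end{array}
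\]
In every case $u=(-13,1)$ is an auxiliary vector for both LPs. The three payoff
lines have distinct slopes, none equal to $0$ or $13$, and no three constraint
lines meet. So Assumption~\ref{as:nd} holds. Since $W=\mathbb R^2$, every
vertex is a shadow vertex.

The two bases $Lg$ and $gR$ occur only in the first row, and the basis of the
two old columns occurs only in the third. The two bases that pair $g$ with an
old column occur only in the second row. Each of these five therefore gives a
vertex with probability $\frac13$. Because the order of the old columns is
random, each of the four bases that pair an old column with $L$ or $R$ gives a
vertex with probability $\frac23\cdot\frac12=\frac13$. So
Assumption~\ref{as:sh} holds with $\xi=\frac13$. However, $V$ occurs only in
the first row, and therefore
\[
 E(\hat T\mid V)=E(T\mid V)=2 .
\]
The unconditional values $E(\hat T)=\frac43$ and $E(T)=3$ agree with
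Theorem~\ref{thm:main}(c), where $p=\frac49$.

The argument printed for \cite[Theorem~13]{LL} conditions on the complement of
$V$. It also counts a basis whenever its cone meets $W$, without requiring
feasibility. On the complement of $V$ the strict inequality is true, because
$x^*$ survives and so $S\ge1$.

A second example shows that the hypotheses of Theorem~\ref{thm:cond}(b) can
hold together. Take $n=2$, $m=1$ and two generic payoff lines over $0\le s\le1$.
Let them not cross with probability $\frac12$, cross with slopes of opposite
signs with probability $\frac15$, and cross with slopes of the same sign with
probability $\frac3{10}$. Then permute the rows and the columns of $[G\ g]$
uniformly at random. Each of the five bases gives a vertex with probability
$\frac12$ and gives the optimum with probability $\frac15$.

\section{Conclusion}

Under non-degeneracy, a vertex of the resumed search either lies on the new
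constraint or was already on the old path. Together with a count of bases, this
proves the main result of Li and Langbort under their assumptions. Their
conditional comparison is false as stated, and it holds once all bases are also
equally likely to be optimal. The two uniformity assumptions are hypotheses
taken from \cite{LL}. We do not claim that they hold for standard random
models, such as independent and identically distributed payoffs.

\end{document}
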